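# The Exact Worst-Case Price of a Small Output Alphabet for Hypothesis Testing under Mutual Information Constraints in the High Privacy Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memoryless privacy mechanism for hypothesis testing must keep $m$ distributions distinguishable while bounding the mutual information (MI) leakage under each of them. For a Euclidean approximation of this problem, Liao, Sankar, Tan and Calmon showed that two output symbols suffice when $m=2$, and bounded the number needed in general through the rank of a semidefinite program solution. This work determines what $N$ output symbols achieve in the problem itself. Utility is the least relative entropy over a set $\mathcal E$ of ordered pairs of hypotheses. The sources are finite with full support, and the $m$ leakage bounds tend to zero in fixed proportions. In the worst case over sources and proportions, $N$ outputs retain exactly the fraction $\min\{1,(N-|\mathcal E|)_+/m\}$ of the optimal utility. Thus binary outputs can lose half of the error exponent of a binary test. With one distinguished hypothesis, $m$ outputs are necessary and sufficient to guarantee a positive fraction, and $2m-1$ to guarantee first-order optimality. Both thresholds persist when the leakage bounds are equal. In the Euclidean approximation, the corresponding numbers are $2$ and at most $2\sqrt m+1$.

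**Index Terms:** Hypothesis testing, privacy mechanism, output alphabet, cardinality bounds, mutual information, relative entropy, Rényi divergence.

## I. Introduction

When respondents randomize their data before publication, the designer of the mechanism must decide how many different reports to allow. A small output alphabet makes the reports cheaper to send and the mechanism easier to optimize. It is therefore useful to know how much statistical power a small alphabet can cost.

We study this question in the model of Liao, Sankar, Tan and Calmon [1]. One mechanism is applied independently to every entry of a dataset, and its MI leakage is bounded under each of $m$ hypotheses. Its utility is the least of $m-1$ error exponents involving a distinguished hypothesis. For small leakage, [1] replaces the problem by a Euclidean information-theoretic (E-IT) approximation. For that approximation, binary outputs are optimal when $m=2$ [1, Thm. 1]. In general, it suffices to use one more output than the rank of a solution of a semidefinite program (SDP) [1, Thm. 3].

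We ask how far these conclusions extend to the original problem. We allow the utility to involve any set $\mathcal E$ of ordered pairs of hypotheses, so that $|\mathcal E|=m-1$ in [1]. In the worst case, the first $|\mathcal E|$ outputs guarantee nothing. Each of the next $m$ outputs adds exactly $1/m$ of the optimal utility.

### A. Our Contributions

Throughout, the sources are finite with full support, and all entries share one memoryless mechanism. Items 1–4 concern the limit in which the leakage bounds vanish in fixed proportions.

1. For every $m$, $\mathcal E$ and $N$, the worst-case fraction of the optimal utility retained by $N$ outputs is $\min\{1,(N-|\mathcal E|)_+/m\}$ (Theorem 2). The worst case is over the sources and the proportions.

2. For binary testing, two outputs always retain half of the optimum, and three retain all of it. The constant $1/2$ is sharp already for ternary sources with equal leakage bounds. This holds for relative entropy and for each Rényi order in $(0,1)$ (Theorem 1).

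3. With equal leakage bounds, $|\mathcal E|$ outputs still guarantee nothing. For the utility of [1], $2m-1$ outputs are still needed to guarantee first-order optimality (Theorem 3).

4. For the utility of [1] and binary sources, two outputs are first-order optimal for every $m$ (Theorem 4).

5. For the utility of [1], the E-IT approximation never needs more than $2\sqrt m+1$ outputs. The original problem can need $\Omega(m)$ outputs to retain a constant fraction, even for nearly uniform sources (Section VI).

### B. Related Work

The closest work is [1] and its conference version [2]. Their theorems on output alphabets are stated for the E-IT approximation, and our results do not contradict them. Euclidean approximations were later used for distributed testing with MI privacy [3], [4]. Tang and Han [5] maximize the Chernoff information of two hypotheses under a single MI constraint, and show that one more output than the source alphabet size suffices. We are not aware of an earlier determination of the worst-case loss from using fewer outputs in the model of [1].

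Under local differential privacy, Kairouz, Oh and Viswanath [6] proved that a binary mechanism is optimal for binary testing at high privacy. Theorem 1 shows that the MI analogue fails by a factor of exactly two in the worst case. Limits on the output alphabet under local differential privacy are treated in [7], and several hypotheses in [8]. Without privacy constraints, a fixed number of outputs can lose an unbounded factor in Hellinger divergence [9].

We use several known ideas. Anantharam, Gohari, Kamath and Nair [10] showed that a low-information limit need not be governed by local perturbations. Their argument, like Verdú's treatment of capacity per unit cost [11], uses rare but informative symbols, and so does our Lemma 1. Writing the utility as a sum of sublinear functions of columns follows [6].

Counting tight constraints at a vertex of a linear program is standard, and Tsitsiklis [12] used it to bound the number of distinct sensor rules in decentralized detection. That $|\mathcal E|+m$ outputs suffice is a count of this kind. Our contribution is the guarantee below this number and the matching examples. Proposition 4 is in the spirit of the bounds for information-constrained estimation in [13], [14].

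### C. Notation

Distributions are row vectors, and the columns of a mechanism are column vectors. We write $\mathbf 1$ for the all-ones vector, $\mathbf e_r$ for a standard basis vector, $\|\cdot\|$ for the $\ell_1$ norm, and $[\mathbf p]$ for the diagonal matrix with diagonal $\mathbf p$. We set $a_+=\max\{a,0\}$. The relative entropy $D(\cdot\|\cdot)$ and the MI $I(\mathbf p,\mathbf W)$ are measured in nats.

## II. Problem Formulation

### A. Hypotheses and Error Types

Let $\mathbf p_1,\dots,\mathbf p_m$, $m\ge2$, be distinct, strictly positive distributions on an alphabet of finite size $M$. A mechanism with $N\geq 2$ outputs is an $M\times N$ row stochastic matrix $\mathbf W$. It is applied independently to each entry of an i.i.d. dataset. By the Chernoff–Stein lemma, $D(\mathbf p_k\mathbf W\|\mathbf p_l\mathbf W)$ is the optimal error exponent of a test between hypotheses $k$ and $l$ whose error probability under $k$ is held fixed.

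An *error set* is a nonempty set $\mathcal E$ of ordered pairs $(k,l)$ of distinct indices in $\{1,\dots,m\}$. The utility of [1] corresponds to
$$\mathcal E_1=\{(k,1):2\le k\le m\}.$$

### B. The Privacy-Utility Trade-off with $N$ Outputs

Fix a budget vector $\mathbf b\in(0,\infty)^m$ and define
$$
\begin{aligned}
U_N(\epsilon)=\max_{\mathbf W}\ &\min_{(k,l)\in\mathcal E}D(\mathbf p_k\mathbf W\|\mathbf p_l\mathbf W)\\
\text{s.t. }\ &I(\mathbf p_j,\mathbf W)\le\epsilon b_j,\quad j=1,\dots,m,
\end{aligned}\tag{1}
$$
where $\mathbf W$ has $N$ outputs. Let $U(\epsilon)=\sup_NU_N(\epsilon)$.

The *fraction retained* by $N$ outputs is $\lim_{\epsilon\downarrow0}U_N(\epsilon)/U(\epsilon)$. This limit exists by Lemma 1 below. When it equals one, we call $N$ outputs *first-order optimal*. The quantity we study is
$$
\rho_m(\mathcal E,N)=\inf_{M,\ \mathbf p_1,\dots,\mathbf p_m,\ \mathbf b}\ \ \lim_{\epsilon\downarrow0}\frac{U_N(\epsilon)}{U(\epsilon)}.\tag{2}
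$$
We write $\rho_m^{=}(\mathcal E,N)$ for the same infimum restricted to equal budgets, $\mathbf b=\mathbf 1$.

## III. Reductions in the High Privacy Regime

### A. Removing the Row Constraints

Let $\phi(a,z)=a\ln(a/z)-a+z$, with $\phi(0,0)=0$. This function is convex and homogeneous of degree one, and hence subadditive. For $a\ge0$ and $z>0$,
$$
\frac{(a-z)^2}{2\max\{a,z\}}\le\phi(a,z)\le\frac{(a-z)^2}{z}.\tag{3}
$$
The left inequality follows from Taylor's theorem in $a$, and the right one from $\ln t\le t-1$.

For $\mathbf w\in\mathbb R_+^M$, put
$$
d_{kl}(\mathbf w)=\phi(\mathbf p_k\mathbf w,\mathbf p_l\mathbf w),\qquad
h_j(\mathbf w)=\sum_xp_j(x)\,\phi(w_x,\mathbf p_j\mathbf w).
$$
Summing these nonnegative, homogeneous functions over the columns of $\mathbf W$ gives $D(\mathbf p_k\mathbf W\|\mathbf p_l\mathbf W)$ and $I(\mathbf p_j,\mathbf W)$, respectively. Dropping the requirement that the columns sum to $\mathbf 1$ leads to
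$$
S_n=\sup\Big\{\min_{(k,l)\in\mathcal E}\sum_{i=1}^nd_{kl}(\mathbf w_i):\ \mathbf w_i\ge0,\ \ \sum_{i=1}^nh_j(\mathbf w_i)\le b_j\ \ \forall j\Big\}.\tag{4}
$$
Let $S=\sup_nS_n$.

**Lemma 1.** *We have $0<S<\infty$. As $\epsilon\downarrow0$, $U_N(\epsilon)/\epsilon\to S_{N-1}$ and $U(\epsilon)/\epsilon\to S$.*

The proof is in Appendix A. One output serves as an erasure symbol, which accounts for the index $N-1$. The fraction retained by $N$ outputs is therefore $S_{N-1}/S$.

### B. A Guarantee for Every Source

**Proposition 1.** *If $N=|\mathcal E|+s$ with $s\in\{1,\dots,m\}$, then $S_{N-1}\ge(s/m)S$.*

*Proof.* Take any feasible family $\mathbf w_1,\dots,\mathbf w_n$ in (4), with value $t$, and fix $\lambda>m/s$. For weights $\boldsymbol\xi\in\mathbb R_+^n$, define the load on budget $j$ as
$$y_j=\frac1{b_j}\sum_i\xi_ih_j(\mathbf w_i).$$
Minimize the total load $\sum_jy_j$ subject to
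$$
\sum_i\xi_id_{kl}(\mathbf w_i)\ge t\quad\forall(k,l)\in\mathcal E,\qquad y_j\le\lambda\quad\forall j.
$$
The point $\boldsymbol\xi=\mathbf 1$ is feasible and has total load at most $m$. Hence this linear program has an optimal vertex with total load at most $m$.

Since $s\lambda>m$, at most $s-1$ load constraints are tight at that vertex. At most $|\mathcal E|$ utility constraints are tight, so the vertex has at most $|\mathcal E|+s-1=N-1$ nonzero coordinates. The corresponding vectors $\xi_i\mathbf w_i/\lambda$ are feasible in (4) and have value at least $t/\lambda$. Let $\lambda\downarrow m/s$ and take the supremum over the initial family. ∎

### C. Sources with Rare Symbols

To construct examples, we pass to a problem with linear leakage. Fix a finite set $\mathcal R$, distinct strictly positive row vectors $\boldsymbol\pi_1,\dots,\boldsymbol\pi_m$ indexed by $\mathcal R$, and weights $\kappa_r>0$. The vectors $\boldsymbol\pi_j$ need not be normalized. Put $c_j(\mathbf v)=\sum_r\kappa_r\pi_j(r)v_r$ and
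$$
T_n=\max\Big\{\min_{(k,l)\in\mathcal E}\sum_{i=1}^n\phi(\boldsymbol\pi_k\mathbf v_i,\boldsymbol\pi_l\mathbf v_i):\ \mathbf v_i\ge0,\ \ \sum_{i=1}^nc_j(\mathbf v_i)\le b_j\ \ \forall j\Big\}.\tag{5}
$$
The maximum exists by compactness. By subadditivity, replacing a family by one multiple of each $\mathbf e_r$, with the same total weights, cannot lower its value. Hence $T:=\sup_nT_n=T_{|\mathcal R|}\in(0,\infty)$.

For large $K$, define distributions on $\mathcal R\cup\{0\}$ by
$$
p_j(r)=e^{-K\kappa_r}\pi_j(r)\quad(r\in\mathcal R),\qquad p_j(0)=1-\sum_{r\in\mathcal R}p_j(r).\tag{6}
$$

**Proposition 2.** *For the sources (6), $KS_n\to T_n$ for every $n$, and $KS\to T$, as $K\to\infty$. In particular, the fraction retained by $N$ outputs tends to $T_{N-1}/T$.*

The proof is in Appendix B. Its idea is that announcing a symbol of probability about $e^{-K\kappa_r}$ costs about $K\kappa_r$ nats, even if the announcement is shared with other rare symbols. Sharing an output therefore saves no leakage to leading order, but it can reduce the utility.

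## IV. Binary Hypothesis Testing in the High Privacy Regime

Let $m=2$ and $\mathcal E=\{(2,1)\}$. As in [1], we also allow the Rényi divergence $D_\alpha$, $0<\alpha<1$, in place of $D=D_1$ in (1).

**Theorem 1.** *Fix $\alpha\in(0,1]$. For all sources and budgets, two outputs retain a fraction at least $1/2$, and three outputs are first-order optimal. For every $\eta>0$, there are two distributions on three symbols for which, with equal budgets, two outputs retain less than $1/2+\eta$.*

*Proof.* Let $\phi_1=\phi$, and for $\alpha<1$ let
$$
\phi_\alpha(a,z)=\frac{\alpha a+(1-\alpha)z-a^\alpha z^{1-\alpha}}{1-\alpha}.
$$
If $H$ is the sum of $\phi_\alpha(\mathbf p_2\mathbf w,\mathbf p_1\mathbf w)$ over the columns of $\mathbf W$, then the utility is $(\alpha-1)^{-1}\ln(1-(1-\alpha)H)$. This is increasing in $H$ and equals $H+O(H^2)$, so we may use $H$ as the utility.

The proofs of Lemma 1 and Propositions 1 and 2 need only the following properties of the function defining $d_{kl}$. It is convex, homogeneous, smooth on $(0,\infty)^2$, positive off the diagonal, and satisfies the upper bound in (3). The function $\phi_\alpha$ has all of these. For the last one, $e^t\ge1+t$ gives $a^\alpha z^{1-\alpha}\ge a+(1-\alpha)a\ln(z/a)$, so that $\phi_\alpha\le\phi$. Those three results therefore hold with $\phi_\alpha$ in the objective, and Proposition 1 gives the two guarantees.

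For sharpness, let $0<\theta<1$ and take
$$
\boldsymbol\pi_1=(1,\theta),\quad\boldsymbol\pi_2=(\theta,1),\quad\kappa_1=\phi_\alpha(\theta,1),\quad\kappa_2=\phi_\alpha(1,\theta),\quad\mathbf b=\mathbf 1.
$$
The two vectors $\mathbf e_1/\kappa_1$ and $\mathbf e_2/\kappa_2$ have total utility $2$ and total cost $1+\theta$ under each hypothesis. Thus $T\ge2/(1+\theta)$.

A single feasible vector $\mathbf v$ is a nonnegative multiple of $\mathbf 1$ plus $|v_1-v_2|\mathbf e_r$, where $v_r$ is its larger entry. The first part has zero utility because $\boldsymbol\pi_1\mathbf 1=\boldsymbol\pi_2\mathbf 1$. By subadditivity, the utility of $\mathbf v$ is at most $\kappa_r|v_1-v_2|\le c_r(\mathbf v)\le1$. Hence $T_1/T\le(1+\theta)/2$. Choose $\theta$ small and apply Proposition 2. ∎

## V. $m$-ary Hypothesis Testing in the High Privacy Regime

We return to relative entropy and show that Proposition 1 is sharp for every error set and every number of outputs.

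**Theorem 2.** *For all $m\ge2$, all error sets $\mathcal E$ and all $N\ge2$,*
$$
\rho_m(\mathcal E,N)=\min\Big\{1,\frac{(N-|\mathcal E|)_+}{m}\Big\}.\tag{7}
$$
*The infimum in (2) is approached by sources on $|\mathcal E|+m$ symbols.*

The example has $m$ rare symbols that serve one pair of hypotheses, each drawing on a different budget. It has one further rare symbol for each remaining pair. The main step is to ensure that no output can make use of two of these symbols. We do this by placing their log-likelihood ratios on widely separated scales.

Let $\mathcal R=\{1,\dots,R\}$, let $G$ be large, and put $L_r=G^{2r}$. Give each symbol $r$ a label $(k_r,l_r)\in\mathcal E$, and suppose that
$$
\pi_{k_r}(r)=\frac1{L_r},\qquad\pi_{l_r}(r)=e^{-L_r},\qquad\frac{G^{-4}}{L_r}\le\pi_j(r)\le\frac{G^{-2}}{L_r}\quad(j\ne k_r,l_r).\tag{8}
$$
For the pair that labels $r$, the vector $\mathbf e_r$ has utility
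$$
\phi(1/L_r,e^{-L_r})=1-\frac{1+\ln L_r}{L_r}+e^{-L_r}=1-o(1)\quad\text{as }G\to\infty.\tag{9}
$$

**Lemma 2.** *Assume (8). Every $\mathbf v\in[0,G]^R$ can be assigned a symbol $r^*$ such that, for all $(k,l)\in\mathcal E$,*
$$
\phi(\boldsymbol\pi_k\mathbf v,\boldsymbol\pi_l\mathbf v)\le v_{r^*}\,\mathbb 1\{(k,l)=(k_{r^*},l_{r^*})\}+O\Big(\frac{\ln G}{G}\Big).
$$
*The implied constant depends only on $R$.*

The proof is in Appendix C.

*Proof of Theorem 2.* The lower bound in (7) follows from Proposition 1 and monotonicity in $N$. For the upper bound, we construct an instance of (5). All $o(1)$ terms refer to $G\to\infty$.

*Construction.* Renumber the hypotheses so that $(2,1)\in\mathcal E$, and let $R=m+|\mathcal E|-1$. Label the symbols $1,\dots,m$ by $(2,1)$. Label the other symbols by the remaining pairs, one each.

In (8), take $\pi_j(j)=G^{-2}/L_j$ for $3\le j\le m$, and set every other free entry to $G^{-4}/L_r$. The vectors $\boldsymbol\pi_j$ are then distinct. Choose the budgets
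$$
b_1=e^{-2L_1},\qquad b_2=1,\qquad b_j=G^{-3}\quad(j\ge3).
$$
For $r\le m$, we have
$$
\frac{L_r\pi_j(r)}{b_j}=
\begin{cases}
L_re^{2L_1-L_r},&j=1,\\
1,&j=2,\\
G,&j\ge3,\ j=r,\\
1/G,&j\ge3,\ j\ne r.
\end{cases}
$$
For large $G$, the first entry is at least $G$ when $r=1$ and at most $1/G$ when $r\ge2$. So, for each $r\le m$, the entry with $j=r$ is at least $G$ times every other entry. Choose $\kappa_r$ so that
$$
\max_j\frac{\kappa_r\pi_j(r)}{b_j}=
\begin{cases}1,&r\le m,\\ 1/G,&r>m.\end{cases}\tag{10}
$$
A unit of weight on a symbol $r\le m$ now uses all of budget $r$ and at most a fraction $1/G$ of each other budget.

*Unrestricted outputs.* Take the vectors $\mathbf e_r$ for $r\le m$ and $m\mathbf e_r$ for $r>m$. Their total cost under hypothesis $j$ is at most $(1+mR/G)b_j$. By (9), every pair receives utility at least $m-o(1)$. Rescaling gives $T\ge m-o(1)$.

*At most $N$ outputs.* Consider a feasible family of $N-1$ vectors. By (10), their entries are at most $1$ on the symbols $r\le m$ and at most $G$ on the others. Lemma 2 therefore assigns a symbol to each vector.

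If some symbol $r>m$ is assigned to no vector, then its pair receives utility $o(1)$. Otherwise, at most $(N-1)-(|\mathcal E|-1)=N-|\mathcal E|$ vectors are assigned to symbols $r\le m$. The pair $(2,1)$ then receives at most $N-|\mathcal E|+o(1)$. In both cases,
$$
T_{N-1}\le(N-|\mathcal E|)_++o(1).
$$
By Proposition 2, $\rho_m(\mathcal E,N)\le T_{N-1}/T$ for every large $G$. Letting $G\to\infty$ and using $\rho_m\le1$ proves (7). ∎

**Remark 1.** For $\mathcal E_1$, formula (7) equals $0$ when $N\le m-1$, equals $1/m$ when $N=m$, and first reaches $1$ when $N=2m-1$. If all $m(m-1)$ error types count, it first reaches $1$ when $N=m^2$.

### A. Equal Leakage Budgets

The example above uses very unequal budgets. The next result shows that the lower threshold does not depend on this, and that for $\mathcal E_1$ the upper threshold does not either.

**Theorem 3.** *Let $m,N\ge2$.*

1. *For every error set, $\rho_m^{=}(\mathcal E,N)>0$ if and only if $N\ge|\mathcal E|+1$.*
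2. *$\rho_m^{=}(\mathcal E_1,N)=1$ if and only if $N\ge2m-1$.*

The proof is in Appendix D. For $m=3$ and $\mathcal E_1$, its first example is a ternary source on which binary outputs retain an arbitrarily small fraction.

### B. $m$-ary Hypothesis Testing with Binary Sources

For $\mathcal E_1$, any loss requires at least three source symbols.

**Theorem 4.** *If $M=2$ and $\mathcal E=\mathcal E_1$, then two outputs are first-order optimal for every $m$ and every budget vector.*

The proof is in Appendix E. For relative entropy and vanishing leakage, it justifies the restriction to $N=2$ in the numerical study of binary sources in [1].

## VI. Comparison with the Euclidean Approximation

In this section $\mathcal E=\mathcal E_1$. By [1, Lemma 3 and Thm. 3], the E-IT approximation with $N$ outputs has value $\epsilon V_N$, where
$$
\begin{aligned}
V_N=\max_{\mathbf B\succeq0}\ &\min_{k\ge2}\ \tfrac12(\mathbf p_k-\mathbf p_1)\mathbf B(\mathbf p_k-\mathbf p_1)^T\\
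\text{s.t. }\ &\tfrac12\operatorname{Tr}([\mathbf p_j]\mathbf B)\le b_j\ \ \forall j,\qquad\operatorname{rank}\mathbf B\le N-1.
\end{aligned}
$$
Let $V$ be the value without the rank constraint. Two known theorems show that small alphabets do much better here than in (1).

**Proposition 3.** *We have $V_N=V$ for some $N\le2\sqrt m+1$. Also, $V_2\ge\sin^2\!\big(\frac{\pi}{2m-2}\big)V$.*

*Proof.* Let $\mathbf B$ attain $V$. If $q$ linear equations have a positive semidefinite solution, then they have one whose rank $r$ satisfies $r(r+1)/2\le q$ [15], [16]. Fixing the values of the $2m-1$ linear functions of $\mathbf B$ in the program gives an optimal solution of rank less than $2\sqrt m$.

The zone theorem [17], [18] states that, for any $n$ real unit vectors, some unit vector has inner product at least $\sin(\pi/2n)$ in absolute value with each of them. Apply it to the normalizations of the $m-1$ vectors $\mathbf B^{1/2}(\mathbf p_k-\mathbf p_1)^T$, and call the resulting vector $\mathbf z$. The rank-one matrix $\mathbf B^{1/2}\mathbf z\mathbf z^T\mathbf B^{1/2}\preceq\mathbf B$ is feasible and has at least the stated value. ∎

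Table I collects the comparison.

**Table I.** Outputs needed in the worst case for $\mathcal E_1$ as the leakage vanishes.

| Goal | E-IT approximation | Original problem |
|---|---|---|
| Optimality, $m=2$ | $2$ | $3$ |
| Optimality, general $m$ | at most $2\sqrt m+1$ | $2m-1$ |
| A positive fraction depending only on $m$ | $2$ | $m$ |

The examples in Section V contain extremely small probabilities. A linear number of outputs can be needed without them, and at nonvanishing leakage. Let $M=m-1\ge2$, let $\mathbf p_1$ be uniform, and put
$$
\mathbf p_{x+1}=\Big(1-\frac1M\Big)\mathbf p_1+\frac1M\mathbf e_x^T,\qquad x=1,\dots,M.\tag{11}
$$
Every probability lies between $1/(2M)$ and $2/M$.

**Proposition 4.** *For the sources (11) with equal budgets, all $N\ge2$ and all $0<\epsilon\le\ln M$,*
$$
\frac{U_N(\epsilon)}{U(\epsilon)}\le96\,\frac{N\ln M}{M\ln N}.
$$

The proof is in Appendix F. Retaining a fixed positive fraction on these sources thus requires $N=\Omega(m)$.

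## VII. Concluding Remarks

We have determined the worst-case fraction of the optimal error exponent that $N$ outputs retain under vanishing MI leakage. The answer depends on the error set only through its size. It exceeds zero only when there are more outputs than error types, and reaches one only when there is also an output for every leakage constraint. The Euclidean approximation has neither threshold in general, because its outputs can be recombined linearly without changing the matrix $\mathbf B$.

Two questions remain open. With equal budgets, $\mathcal E_1$ and $m\ge3$, we do not know the exact fraction for $m\le N\le2m-2$. Our results place it in $[(N-m+1)/m,\,1)$. We also do not know the worst case for $\mathcal E_1$ when the source alphabet has a fixed size $M\ge3$ and $m$ grows.

## Appendix A: Proof of Lemma 1

Let $\mathbf w\ne0$ and $z=\mathbf p_l\mathbf w$. Pinsker's inequality, applied to the distributions $p_l(x)w_x/z$ and $p_l(x)$, gives
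$$
h_l(\mathbf w)\ge\frac1{2z}\Big(\sum_xp_l(x)|w_x-z|\Big)^2.\tag{12}
$$
Let $\Lambda=\max_{k,l,x}p_k(x)/p_l(x)$. Then (3) and (12) give $d_{kl}\le2\Lambda^2h_l$, so $S<\infty$. Small multiples of the basis vectors show that $S>0$. Dividing the columns of a feasible mechanism by $\epsilon$ shows that $U(\epsilon)\le\epsilon S$. It therefore suffices to prove the limit for $U_N$.

*Lower bound.* Let $\mathbf w_1,\dots,\mathbf w_{N-1}$ be feasible in (4). Fix $\eta\in(0,1)$ and put $t=(1-\eta)\epsilon$. For small $\epsilon$, the vectors $t\mathbf w_i$ and $\mathbf 1-t\sum_i\mathbf w_i$ are the columns of a mechanism. By (3), the last column contributes $O(\epsilon^2)$ to each leakage. The mechanism is thus feasible for small $\epsilon$, and its utility is at least $t$ times the value of the family. Hence $\liminf U_N(\epsilon)/\epsilon\ge S_{N-1}$.

*Upper bound.* Take optimal mechanisms along a sequence $\epsilon\to0$ that attains $\limsup U_N(\epsilon)/\epsilon$. Write their columns as
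$$
\mathbf w_y=z_y\mathbf 1+\sqrt{\epsilon z_y}\,\mathbf f_y,\qquad z_y=\mathbf p_1\mathbf w_y,
$$
with $\mathbf f_y=0$ for a zero column. By (12) and $h_1(\mathbf w_y)\le\epsilon b_1$, the vectors $\mathbf f_y$ are bounded. Pass to a subsequence on which $z_y\to\bar z_y$ and $\mathbf f_y\to\bar{\mathbf f}_y$.

The set $\mathcal H=\{y:\bar z_y>0\}$ is nonempty. Since the columns sum to $\mathbf 1$, we have $\sum_{y\in\mathcal H}\sqrt{\bar z_y}\,\bar{\mathbf f}_y=0$. These vectors are therefore linearly dependent, and we can write
$$
\sum_{y\in\mathcal H}\bar{\mathbf f}_y\bar{\mathbf f}_y^T=\sum_{i=1}^{|\mathcal H|-1}\mathbf a_i\mathbf a_i^T.\tag{13}
$$
For $y\in\mathcal H$, Taylor expansion gives
$$
d_{kl}(\mathbf w_y)=\frac\epsilon2\big((\mathbf p_k-\mathbf p_l)\bar{\mathbf f}_y\big)^2+o(\epsilon),\qquad
h_j(\mathbf w_y)=\frac\epsilon2\operatorname{Var}_{\mathbf p_j}(\bar{\mathbf f}_y)+o(\epsilon).
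$$
With $\phi_\alpha$ in the objective, the first leading term is multiplied by $\alpha$. The leading terms are quadratic forms in $\bar{\mathbf f}_y$ that do not involve $\bar z_y$. Their sums over $\mathcal H$ thus depend only on the matrix (13).

Replace the columns in $\mathcal H$ by the $|\mathcal H|-1$ vectors $\mathbf 1+\sqrt\epsilon\,\mathbf a_i$, which are nonnegative for small $\epsilon$. This leaves $N-1$ vectors and changes every utility and leakage by $o(\epsilon)$. After division by $\epsilon(1+o(1))$, they are feasible in (4). Hence $\limsup U_N(\epsilon)/\epsilon\le S_{N-1}$. ∎

## Appendix B: Proof of Proposition 2

*Lower bound.* Given $\mathbf v\ge0$, put $w_0=0$ and $w_r=e^{K\kappa_r}v_r$. Then $\mathbf p_j\mathbf w=\boldsymbol\pi_j\mathbf v$, and
$$
h_j(\mathbf w)=\sum_r\pi_j(r)v_r\Big(K\kappa_r+\ln\frac{v_r}{\boldsymbol\pi_j\mathbf v}\Big)=Kc_j(\mathbf v)+O(1).
$$
Applying this to an optimal family in (5) and rescaling gives $\liminf KS_n\ge T_n$.

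*Upper bound.* We show that every $\mathbf w\ge0$ has an associated $\mathbf v\ge0$ with
$$
Kc_j(\mathbf v)\le(1+o(1))h_j(\mathbf w),\qquad
d_{kl}(\mathbf w)\le\phi(\boldsymbol\pi_k\mathbf v,\boldsymbol\pi_l\mathbf v)+o(1/K)\,h_l(\mathbf w)\tag{14}
$$
for all $j$ and $(k,l)$. Here and below, the error terms and the constants $C$ are uniform in $\mathbf w$.

Put $u_r=e^{-K\kappa_r}(w_r-w_0)$, so that $\mathbf p_j\mathbf w=w_0+\boldsymbol\pi_j\mathbf u$. If $\mathbf u=0$, then $d_{kl}(\mathbf w)=0$ and we take $\mathbf v=0$. Otherwise there are two cases.

*Case 1: $w_0\ge K^2\|\mathbf u\|$.* For large $K$, the number $z=\mathbf p_l\mathbf w$ lies in $[w_0/2,2w_0]$. By (3),
$$d_{kl}(\mathbf w)\le C\|\mathbf u\|^2/w_0.$$
Choose $r$ to maximize $|u_r|$, and let $E=e^{K\kappa_r}$. For large $K$,
$$
|w_r-z|=|Eu_r-\boldsymbol\pi_l\mathbf u|\ge\frac{E|u_r|}2,\qquad
\max\{w_r,z\}\le2w_0+\frac{Ew_0}{K^2}\le\frac{2Ew_0}{K^2}.
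$$
The lower bound in (3) now gives
$$
h_l(\mathbf w)\ge p_l(r)\phi(w_r,z)\ge\frac{\pi_l(r)K^2u_r^2}{16w_0}.
$$
Thus $d_{kl}(\mathbf w)\le Ch_l(\mathbf w)/K^2$, and (14) holds with $\mathbf v=0$.

*Case 2: $w_0<K^2\|\mathbf u\|$.* Put $v_r=e^{-K\kappa_r}w_r\geq 0$. Then
$$\|\mathbf v-\mathbf u\|=w_0\sum_re^{-K\kappa_r}=o(\|\mathbf u\|).$$
The ratios $\boldsymbol\pi_j\mathbf v/\|\mathbf v\|$ lie in a fixed compact subset of $(0,\infty)$, so $\boldsymbol\pi_j\mathbf u=(1+o(1))\boldsymbol\pi_j\mathbf v>0$. Subadditivity with $\phi(w_0,w_0)=0$, followed by homogeneity and uniform continuity, gives
$$
d_{kl}(\mathbf w)\le\phi(\boldsymbol\pi_k\mathbf u,\boldsymbol\pi_l\mathbf u)=\phi(\boldsymbol\pi_k\mathbf v,\boldsymbol\pi_l\mathbf v)+o(\|\mathbf v\|).\tag{15}
$$
Next, $\mathbf p_j\mathbf w\le CK^2\|\mathbf v\|$ and $v_r\ln(v_r/\|\mathbf v\|)\ge-\|\mathbf v\|$. Dropping the nonnegative term of symbol $0$ from $h_j$, we obtain
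$$
\begin{aligned}
h_j(\mathbf w)&\ge\sum_r\pi_j(r)v_r\Big(K\kappa_r+\ln\frac{v_r}{\mathbf p_j\mathbf w}-1\Big)\\
&\ge Kc_j(\mathbf v)-C\|\mathbf v\|\ln K.
\end{aligned}
$$
Since $\|\mathbf v\|\le Cc_j(\mathbf v)$, this proves the first part of (14). It also gives $\|\mathbf v\|\le Ch_l(\mathbf w)/K$, so (15) proves the second part.

Finally, sum (14) over a feasible family in (4), and multiply the associated vectors by $K/(1+o(1))$. This yields $KS_n\le(1+o(1))T_n+o(1)$, uniformly in $n$. Both limits follow. ∎

## Appendix C: Proof of Lemma 2

For large $G$, (8) implies that $e^{-L_r}\le\pi_j(r)\le1/L_r$ for all $j$, and that $\pi_j(r)\le G^{-2}/L_r$ for $j\ne k_r$.

The claim is trivial for $\mathbf v=0$. Otherwise, put $a=\boldsymbol\pi_k\mathbf v$ and $z=\boldsymbol\pi_l\mathbf v$. Both lie in $(0,R/G]$, and we may assume $R/G\le1$. Since $\phi(a,z)\le a\ln(a/z)+R/G$, it suffices to bound $a\ln(a/z)$. Let $\gamma=1/(GL_R)$.

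Suppose first that every $v_r<\gamma$. Then $a\le R\gamma$ and $a/z\le e^{L_R}$, so $a\ln(a/z)\le R/G$. Any choice of $r^*$ works.

Otherwise, let $r^*$ be the smallest index with $v_{r^*}\ge\gamma$. This choice does not depend on $(k,l)$.

If $l\ne l_{r^*}$, then $z\ge\gamma G^{-4}/L_R$. Hence $\ln(a/z)\le O(\ln G)$, and $a\ln(a/z)\le O(\ln G/G)$.

If $l=l_{r^*}$, then $z\ge\gamma e^{-L_{r^*}}$. Hence
$$
a\ln\frac az\le aL_{r^*}+a\ln\frac1\gamma=\sum_rv_r\pi_k(r)L_{r^*}+O\Big(\frac{\ln G}G\Big).
$$
We bound the terms of the sum separately.

- A term with $r<r^*$ is at most $\gamma L_R=1/G$.
- A term with $r>r^*$ is at most $GL_{r^*}/L_r\le1/G$.
- The term with $r=r^*$ equals $v_{r^*}$ if $k=k_{r^*}$, and is at most $G\cdot G^{-2}=1/G$ otherwise.

Adding these bounds proves the lemma. ∎

## Appendix D: Proof of Theorem 3

Both sufficiency statements follow from Proposition 1. By Proposition 2, it remains to give instances of (5) with $\mathbf b=\mathbf 1$.

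*Part 1.* Use (8) with $R=|\mathcal E|$ and one symbol for each pair. Choose the free entries to be distinct, and put $\kappa_r=L_r$. Then $\max_j\kappa_r\pi_j(r)=1$, so all entries of a feasible vector are at most one.

The vectors $\mathbf e_r/R$ form a feasible family, and (9) gives $T\ge1/R-o(1)$. In a family of fewer than $R$ vectors, Lemma 2 leaves some symbol unassigned, and its pair receives utility $o(1)$. Thus $T_{N-1}/T\to0$ as $G\to\infty$ whenever $N\le|\mathcal E|$.

*Part 2.* Take the $2m-2$ symbols $(k,+)$ and $(k,-)$, $2\le k\le m$. With $a_+=3/2$ and $a_-=1/2$, put
$$
\pi_j(k,\pm)=\begin{cases}a_\pm,&j=k,\\1,&j\ne k,\end{cases}
\qquad
\kappa_{(k,\pm)}=\kappa_\pm=\frac{\phi(a_\pm,1)}{m-1+a_\pm}.
$$
Let $\{\mathbf v_i\}$ be a feasible family, and let $\mathbf t=\sum_i\mathbf v_i$. The log-sum inequality gives
$$
\sum_{k=2}^m\sum_i\phi(\boldsymbol\pi_k\mathbf v_i,\boldsymbol\pi_1\mathbf v_i)\le\sum_{k,\pm}t_{(k,\pm)}\phi(a_\pm,1)=\sum_{j=1}^mc_j(\mathbf t)\le m.\tag{16}
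$$
Hence $T\le m/(m-1)$. Using one vector per symbol, with weight $t_{(k,\pm)}=1/(2(m-1)\kappa_\pm)$, makes every cost equal to $1$ and every utility equal to $m/(m-1)$. So $T=m/(m-1)$.

A family that attains $T$ must give equality throughout (16). Equality in the log-sum inequality requires every ratio $\pi_k(\cdot)/\pi_1(\cdot)$ to be constant on the support of each $\mathbf v_i$. Any two symbols differ in one of these ratios, so each support contains at most one symbol.

Equality also requires all the costs to equal one. Therefore
$$
0=c_k(\mathbf t)-c_1(\mathbf t)=\tfrac12\big(\kappa_+t_{(k,+)}-\kappa_-t_{(k,-)}\big).
$$
These two weights cannot both vanish, because the pair $(k,1)$ has positive utility. Hence both are positive, for every $k$. The family thus contains at least $2m-2$ nonzero vectors. Since the maximum in (5) is attained, $T_{N-1}<T$ for $N\le2m-2$. ∎

## Appendix E: Proof of Theorem 4

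By Lemma 1, we must show that $S_1=S$. Write $\mathbf p_j=(1-\theta_j,\theta_j)$. Take a feasible family in (4) with positive value, and discard its constant vectors, which contribute nothing. Put
$$
z_i(\theta)=(1-\theta,\theta)\mathbf w_i,\qquad\Psi(\theta)=\sum_i\phi\big(z_i(\theta),z_i(\theta_1)\big).
$$
The utility of the pair $(k,1)$ is $\Psi(\theta_k)$, and $\Psi(\theta_1)=\Psi'(\theta_1)=0$. The function $\Psi$ differs from $\sum_iz_i\ln z_i$ by an affine function. Hence the leakage under $(1-\theta,\theta)$ is
$$
(1-\theta)\Psi(0)+\theta\Psi(1)-\Psi(\theta).\tag{17}
$$
Also $\Psi''=\sum_i(z_i')^2/z_i$. By the Cauchy–Schwarz inequality,
$$
\frac1{\Psi''(\theta)}=\min_{\sum_i\mu_i=1}\ \sum_i\mu_i^2\frac{z_i(\theta)}{(z_i')^2}.
$$
Thus $1/\Psi''$ is a minimum of affine functions, and is concave on $(0,1)$. We will replace it by an affine function, which corresponds to a single vector.

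*Choice of the affine function.* Let $\theta_-$ and $\theta_+$ be the nearest values $\theta_k$ below and above $\theta_1$. If one side has no such value, choose any point of $(0,1)$ on that side.

For $(s,t)\in[\theta_-,\theta_1]\times[\theta_1,\theta_+]$, let $g$ be the affine function that agrees with $1/\Psi''$ at $s$ and $t$. When $s=t$, take the tangent. By concavity, $0<g\le1/\Psi''$ on $[s,t]$, and $g\ge1/\Psi''$ on the rest of $(0,1)$.

Define $\tilde\Psi$ by $\tilde\Psi''=1/g$ and $\tilde\Psi(\theta_1)=\tilde\Psi'(\theta_1)=0$. It extends continuously to $[0,1]$. The difference $\Delta=\tilde\Psi-\Psi$ is convex on $[s,t]$, and concave on $[0,s]$ and on $[t,1]$.

It follows that $\Delta(\theta_+)\le0$ when $t=\theta_1$, and $\Delta(\theta_+)\ge0$ when $t=\theta_+$. Likewise, $\Delta(\theta_-)\le0$ when $s=\theta_1$, and $\Delta(\theta_-)\ge0$ when $s=\theta_-$. Both quantities are continuous in $(s,t)$. The Poincaré–Miranda theorem, which is the intermediate value theorem on a rectangle, gives a pair $(s,t)$ with $\Delta(\theta_-)=\Delta(\theta_+)=0$. Fix this pair.

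*The utility is preserved.* Both $\Psi$ and $\tilde\Psi$ increase away from $\theta_1$, and they agree at $\theta_\pm$. Hence $\min_{k\ge2}\tilde\Psi(\theta_k)=\min_{k\ge2}\Psi(\theta_k)$.

*No leakage increases.* Convexity gives $\Delta\ge0$ on $[s,t]$, and concavity extends this to $[\theta_-,\theta_+]$. Therefore $\Delta'(\theta_+)\le0\le\Delta'(\theta_-)$. Concavity on the outer intervals then gives $\Delta(0),\Delta(1)\le0$.

Consequently, the function
$$\Delta(\theta)-(1-\theta)\Delta(0)-\theta\Delta(1)$$
is nonnegative on $[\theta_-,\theta_+]$. On each of $[0,\theta_-]$ and $[\theta_+,1]$, it is concave with nonnegative endpoint values. It is thus nonnegative everywhere, so replacing $\Psi$ by $\tilde\Psi$ does not increase (17).

*Realization by one vector.* If $g$ has slope $\sigma\ne0$, then the nonnegative vector $\mathbf w=\sigma^{-2}(g(0),g(1))^T$ has $(z')^2/z=1/g$. It therefore realizes $\tilde\Psi$. If $g$ is constant, then the vectors $(A,A+\sqrt{A/g})^T$ have $(z')^2/z\to1/g$ uniformly as $A\to\infty$. They realize $\tilde\Psi$ in the limit, and rescaling by $1-o(1)$ makes them feasible. In both cases, $S_1$ is at least the value of the original family. ∎

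## Appendix F: Proof of Proposition 4

Consider the mechanism that releases its input with probability $\epsilon/\ln M$ and otherwise outputs an erasure. Its leakage is at most $\epsilon$ under every hypothesis. By (3),
$$D(\mathbf p_{x+1}\|\mathbf p_1)\ge\frac{\phi(2-1/M,1)}{M}\ge\frac{\phi(3/2,1)}M\ge\frac1{12M}.$$
Hence
$$
U(\epsilon)\ge\frac{\epsilon}{12M\ln M}.\tag{18}
$$

Now let $\mathbf W$ be feasible with $N$ outputs, and put $\mathbf q=\mathbf p_1\mathbf W$. Discard the outputs with $q_y=0$, and let $r_{xy}=W_{xy}/q_y$. For each $y$, the average of $r_{xy}$ over $x$ is one, so at most $M/(2N)$ inputs have $r_{xy}>2N$. Thus at least $M/2$ inputs satisfy $r_{xy}\le2N$ for all $y$. Since
$$\frac1M\sum_x\sum_yq_y\phi(r_{xy},1)=I(\mathbf p_1,\mathbf W)\le\epsilon,$$
one of these inputs $x$ also satisfies $\sum_yq_y\phi(r_{xy},1)\le2\epsilon$.

The ratio
$$\frac{\phi(r,1)}{(r-1)^2}=\int_0^1\frac{1-t}{1+t(r-1)}\,dt$$
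decreases in $r$, and $\phi(2N,1)\ge2N\ln(2N/e)\ge N\ln N$ for $N\ge2$. Therefore $(r-1)^2\le(4N/\ln N)\,\phi(r,1)$ for $0\le r\le2N$. For the chosen $x$, (3) gives
$$
D(\mathbf p_{x+1}\mathbf W\|\mathbf q)\le\frac1{M^2}\sum_yq_y(r_{xy}-1)^2\le\frac{8N\epsilon}{M^2\ln N}.
$$
This bounds $U_N(\epsilon)$, and comparison with (18) completes the proof. ∎
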